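# CUR Decompositions, Medians, and Dependent Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CUR decomposition gives an exact similarity matrix for data from independent subspaces. To handle noise, Aldroubi, Hamm, Koku, and Sekmen take the entrywise median of several such matrices. We ask what this median does when there is no noise, and find that it removes the need for independence. For random dependent subspaces and uniformly sampled columns, the median thresholds correlations, and we determine the sharp transition between exact and inexact clustering. For random lines in $\mathbb R^r$, the transition is at $(r^5/(5\log r))^{1/4}$ lines, while a mean of CUR similarity matrices never separates more than $r$. We also show that for fixed odd $k\ge5$, the largest number of subspaces of a fixed dimension separated by a median of $k$ decompositions of a rank $r$ matrix is $r^{\Theta(k)}$.

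## I. Introduction

This paper concerns one hypothesis of a theorem and one line of an algorithm, both from [1].

The theorem says that if the columns of $\mathbf W$ are generic data from a union of subspaces, and $\mathbf W=CU^\dagger R$ is a CUR decomposition, then the clusters can be read from the zero pattern of $Y^TY$, where $Y=U^\dagger R$. Its hypothesis is that the subspaces are independent. Data of rank $r$ can therefore contain at most $r/d$ subspaces of dimension $d$.

The line of the algorithm takes the entrywise median of $Y^TY$ over several decompositions. It was introduced to suppress noise. A median is not linear, however, and can have much larger rank than the matrices from which it is formed. This suggests a question: *how many subspaces can the median cluster exactly?* We study it both for random decompositions and for the best possible ones.

### A. Paper Contributions

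- For Gaussian subspaces and uniform sampling, we identify which entries between different clusters vanish in the median. They are those whose correlation is below an explicit level, up to a lower order error (Theorem 2). This happens even though each such entry is nonzero in almost all of the individual matrices.
- We deduce the sharp threshold for exact clustering (Theorem 1). It allows at least order $r(r/\log r)^{1/(4d)}$ subspaces. To our knowledge, all earlier exact guarantees for CUR similarity matrices stop at $r/d$.
- We show that $k$ well-chosen decompositions can separate order $r^{(k+1)^2/(4k)}$ subspaces, and never more than order $r^k$ (Theorem 3). If $k$ is unrestricted, the number is superpolynomial in $r$.

### B. Layout

Section II fixes notation and the random model. Section III introduces the median and reviews earlier work. The main results are stated in Section IV and specialized in Section V. Section VI contains the proofs, and Section VII lists what remains open.

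## II. Preliminaries

### A. Definitions and Basic Facts

All matrices are real. Let $\mathbf W=[w_1\cdots w_n]$ have rank $r$, with columns divided into clusters drawn from subspaces $S_1,\dots,S_M$. The subspaces are *independent* if their sum is direct. Data from a $d$-dimensional subspace are *generic* if there are more than $d$ points and any $d$ of them are linearly independent.

Let $C$ consist of the columns of $\mathbf W$ indexed by $J$, let $R$ consist of some rows, and let $U$ be their intersection. If $\operatorname{rank}U=r$, then $\mathbf W=CU^\dagger R$ [1, Theorem 1]. The systems $UX=R$ and $CX=\mathbf W$ then have the same solutions, and hence the same minimal norm solution $Y=U^\dagger R=C^\dagger\mathbf W$. We write

$$G_J=Y^TY=\mathbf W^T(CC^T)^\dagger\mathbf W. \tag{1}$$

This matrix is unchanged if an injective linear map is applied to the data.

**Definition 1.** A symmetric nonnegative matrix $\Xi$ with positive diagonal is *exact* if the connected components of its graph of nonzero entries are the clusters.

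Equivalently, some power of $\Xi$ is a similarity matrix in the sense of [1].

We use two standard facts [8]. A function $f$ of a standard Gaussian vector satisfies

$$\|f-\mathbb Ef\|_p=O(\sqrt p)\operatorname{Lip}(f),\qquad p\ge1. \tag{2}$$

A standard Gaussian $r\times s$ matrix $X$ with $s\le r$ satisfies

$$\mathbb P\big(\sigma_{\min}(X)<\sqrt r-\sqrt s-t\big)\le e^{-t^2/2}. \tag{3}$$

### B. Assumptions

The following assumptions apply to Theorems 1 and 2 only. Fix positive integers $d,K$ and a number $\delta>0$. The data are

$$\mathbf W=[\Gamma_1\Phi_1\ \cdots\ \Gamma_M\Phi_M],$$

where the $\Gamma_i$ are independent standard Gaussian $r\times d$ matrices. Each $\Phi_i$ is an arbitrary deterministic $d\times\nu$ matrix with generic columns, so $n=M\nu$.

Two columns of $\Phi_i$, and the corresponding data points, are *neighbors* if the cosine of the angle between these columns has modulus at least $\delta$. We assume that this relation connects each cluster. Any fixed generic configuration has this property for some $\delta$, since it cannot be split into two orthogonal parts.

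To sample $J$, scan the columns in uniformly random order and keep each one that increases the rank. We use $k$ independent samples, with $k$ odd. Limits are taken as

$$r\to\infty,\qquad M/r\to\infty,\qquad k/r\to\infty,\qquad n\le r^K.$$

"With high probability" means with probability tending to one. Finally, put

$$\rho_{ab}=\frac{\langle w_a,w_b\rangle}{\|w_a\|\|w_b\|},\qquad \tau=\sqrt{\frac{\log r}{r}}.$$

## III. The Median of CUR Similarity Matrices

Given an odd number of decompositions, with column sets $J_1,\dots,J_k$, define

$$\Xi(a,b)=\big|\operatorname{median}\big(G_{J_1}(a,b),\dots,G_{J_k}(a,b)\big)\big|. \tag{4}$$

This is the aggregation step of the RCUR algorithm in [1]. That algorithm also normalizes the columns of $Y$ and takes an entrywise power of $\Xi$. Neither operation affects the zero pattern. With a mean in place of the median, independence would be unavoidable.

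**Proposition 1.** *If a convex combination of matrices $G_J$ vanishes on all pairs from different clusters, then the subspaces are independent.*

*Proof.* By (1), the combination is $\mathbf W^TA\mathbf W$ with $A$ positive definite on the column space of $\mathbf W$. The subspaces are mutually orthogonal for $A$, so their sum is direct. ∎

Independence underlies the exact guarantees for the shape interaction matrix [7], Low-Rank Representation [15], and the basis framework of [2]. Hamm and Huang [9] proved guarantees for randomly sampled CUR decompositions under the same hypothesis. Arian and Hamm [4] studied the median algorithm experimentally. We know of no previous exact analysis of (4) for dependent subspaces.

Other algorithms do handle dependent subspaces. Sparse representation [17] and explicit thresholding of correlations [11] can treat many more random subspaces than Theorem 1 allows, and we claim no improvement on them. Random sampling methods [5], [10] exploit samples containing enough points of one subspace, and such samples also appear in Lemma 1. Averaging subsampled least squares estimators is known to resemble ridge regularization [14]. Theorem 2 is an analogous statement in which a median produces exact sparsity.

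## IV. Clustering Dependent Subspaces via the Median

Two numbers govern the random case. The first is

$$\theta=\frac rn+\binom{\nu-1}{d}\Big(\frac rn\Big)^d .$$

For the second, let $\Phi_{i,J}$ consist of the columns of $\Phi_i$ selected by $J$. Let $D_J$ be the $r\times r$ block diagonal matrix with blocks $(\Phi_{i,J}^T\Phi_{i,J})^{-1}$. Take a uniformly random $r\times2$ matrix $V$ with orthonormal columns and an independent standard Gaussian $\xi\in\mathbb R^2$. Put

$$D'=V^TD_JV,\qquad \Omega=\frac{\xi^TD'\xi}{\|D'\xi\|},\qquad \kappa_J=\sqrt{2/\pi}\;\mathbb E\,\Omega,\qquad \kappa=\mathbb E_J\kappa_J. \tag{5}$$

Lemma 2 shows that $2/\pi\le\kappa\le1$, however poorly conditioned the $\Phi_i$ are.

**Theorem 1.** *Under the assumptions of Section II-B, set*

$$\Lambda=\frac{\theta^2}{2\kappa}\sqrt{\frac r{\log M}}.$$

*If $\liminf\Lambda>1$, then $\Xi$ is exact with high probability. If $\limsup\Lambda<1$, then with high probability it is not exact.*

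Theorem 1 rests on a description of the individual entries.

**Theorem 2.** *Under the same assumptions, there are deterministic $q=(1+o(1))\theta^2$ and $\varepsilon=o(1)$ for which the following hold with high probability.*

1. *For all $a,b$ in different clusters,*
$$\kappa|\rho_{ab}|<q-\varepsilon\tau\ \Longrightarrow\ \Xi(a,b)=0,\qquad \kappa|\rho_{ab}|>q+\varepsilon\tau\ \Longrightarrow\ \Xi(a,b)\ne0.$$
2. *For all neighbors $a,b$, we have $\Xi(a,b)\neq0$.*

Here $q$ is the probability that one decomposition has a zero at $(a,b)$. Although $q\to0$, the remaining signs can be so evenly balanced that these rare zeros occupy the middle position. It is therefore essential that (4) takes absolute values after the median.

We next allow arbitrary data and decompositions. Let $N_d(r,k)$ be the largest $M$ for which some matrix of rank at most $r$, with generic data from $M$ subspaces of dimension $d$, has $k$ CUR decompositions making (4) exact.

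**Theorem 3.** *For odd $k\ge5$ and $r\ge d$,*

$$2^{-3k^3}\Big(\frac rd\Big)^{(k+1)^2/(4k)}\le N_d(r,k)\le\binom{r+k-1}{k}.$$

*If absolute values are taken before the median, the lower bound still holds, and the upper bound improves to $\binom{r+h-1}{h}$, where $h=(k+1)/2$.*

The lower bound comes from a statement about inner products.

**Theorem 4.** *Let $k=2h-1\ge5$, and let $t$ be a power of two. For some $s\le k2^{k^2}t^k$, there are positive definite matrices $A_1,\dots,A_k$ on $\mathbb R^s$ and at least $2^{-k^3-2}t^{h^2}$ nonzero vectors, every two of which are orthogonal for at least $h$ of the $A_j$.*

For semidefinite matrices, such a family is easily obtained from an error-correcting code by letting $A_j$ compare the $j$th symbols. The difficulty is that exact CUR decompositions require every $A_j$ to be definite on the same space. The nearest extremal problem we know concerns nearly orthogonal sets for a single inner product [3].

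## V. Special Cases

### A. Random Lines

**Corollary 1.** *In Theorem 1, let $d=1$ and let all entries of the $\Phi_i$ have the same modulus. Fix $\eta>0$ and put*

$$M_*=\Big(\frac{r^5}{5\log r}\Big)^{1/4}.$$

*With high probability, $\Xi$ is exact if $M\le(1-\eta)M_*$ and is not exact if $M\ge(1+\eta)M_*$.*

### B. Random Subspaces of Any Fixed Dimension

**Corollary 2.** *Up to factors depending only on $d$ and $K$, the transition in Theorem 1 occurs at*

$$M=r\max\Big\{\frac1\nu\Big(\frac r{\log r}\Big)^{1/4},\ \Big(\frac r{\log r}\Big)^{1/(4d)}\Big\}.$$

### C. Arbitrarily Many Decompositions

**Corollary 3.** *There is an absolute $c>0$ such that $\sup_kN_d(r,k)\ge\exp\big(c\log^{3/2}(r/d)\big)$ whenever $r/d$ is sufficiently large.*

## VI. Proofs

### A. Some Useful Lemmata

Lemmas 1–5 concern the random model. Suppose $J$ has at most $d$ elements in each cluster, and take polar decompositions $\Phi_{i,J}=O_iT_i$. Then

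$$C=ZT,\qquad Z=[\Gamma_1O_1\ \cdots\ \Gamma_MO_M],\qquad T=\operatorname{diag}(T_i),$$

and $Z$ is standard Gaussian. Almost surely, then, the scan keeps a column precisely when it has kept fewer than $d$ columns from that cluster and fewer than $r$ in total. In particular, $J$ is independent of the $\Gamma_i$, and its law is invariant under permutations of the clusters. For a sampled $J$,

$$G_J(a,b)=(Z^{-1}w_a)^TD_J(Z^{-1}w_b). \tag{6}$$

Call $a$ *resolved* if $a\in J$ or if $J$ contains $d$ points of its cluster.

**Lemma 1.** *For $a,b$ in different clusters, almost surely $G_J(a,b)=0$ if and only if both are resolved. The probability $q$ of this event does not depend on the pair, and $q=(1+o(1))\theta^2$.*

*Proof.* The column of $Y$ belonging to a resolved point is supported on its own cluster, which proves one direction. Suppose $w_b=\Gamma_i\phi_b$ is unresolved. By genericity, its component $\Gamma_i(I-O_iO_i^T)\phi_b$ is a nonzero multiple of a standard Gaussian vector. This vector is independent of $C$ and $w_a$, so $G_J(a,b)\ne0$ almost surely.

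By symmetry, $q$ is the same for all pairs. To estimate it, generate the scan by independent uniform arrival times in $[0,1]$, and let $\sigma$ be the time of the last acceptance. Fix $\eta\in(0,1)$ and put $t_\pm=(1\pm\eta)r/n$.

The expected number of arrivals by $t_-$ is $(1-\eta)r$. Since $\nu t_+\to0$, the expected number of clusters with an arrival by $t_+$ is $(1+\eta-o(1))r$. Chernoff's inequality gives $t_-<\sigma\le t_+$, except with probability exponentially small in $r$.

A point is resolved exactly when it, or $d$ other points of its cluster, have arrived by time $\sigma$. With $t=t_\pm$ in place of $\sigma$, this event has probability

$$(1+o(1))\Big(t+\binom{\nu-1}{d}t^d\Big),$$

independently for different clusters. The exponential error is negligible because $\theta\ge r^{-K}$. Let $\eta\to0$. ∎

**Lemma 2.** *Suppose $J$ misses the clusters of $a$ and $b$, which may coincide. Then $G_J(a,b)\neq0$ almost surely. Conditionally on those clusters, the expectation of $\operatorname{sign}G_J(a,b)$ is $\varphi_J(\rho_{ab})$, where $\varphi_J$ is odd and*

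$$\varphi_J(\rho)\ge2\rho/\pi\quad(0\le\rho\le1),\qquad \varphi_J(\rho)=\kappa_J\rho+O(|\rho|^3).$$

*The implied constant is absolute, and $2/\pi\le\kappa_J\le1$.*

*Proof.* Here $Z$ is independent of $w_a,w_b$. After rescaling and rotating, we may take these to be unit vectors $x,y$ in the plane of the first two coordinates.

Let $V$ be a uniformly random orthonormal basis of the kernel of the last $r-2$ rows of $Z$. The first two rows of $ZV$ form a standard Gaussian $2\times2$ matrix $B$, independent of $V$, and $Z^{-1}[e_1\ e_2]=VB^{-1}$. Multiplying (6) by $(\det B)^2$ shows that its sign is that of $\xi^TD'\xi'$, where

$$\xi=\operatorname{adj}(B)x,\qquad \xi'=\operatorname{adj}(B)y.$$

The adjugate of $B$ is again standard Gaussian. Thus $\xi'=\rho\xi+\sqrt{1-\rho^2}\,\zeta$, with $\zeta$ an independent standard Gaussian vector. The sign is almost surely nonzero, its mean is odd in $\rho$, and $\varphi_J(1)=1$. Conditioning on $\xi$ and $V$ gives

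$$\varphi_J(\rho)=\mathbb P\Big(|\gamma|\le\frac{\rho\,\Omega}{\sqrt{1-\rho^2}}\Big),\qquad0\le\rho<1, \tag{7}$$

where $\gamma$ is an independent standard normal variable.

Use an eigenbasis of $D'$, with eigenvalues $\mu_1\ge\mu_2>0$. Since

$$(\mu_1\xi_1^2+\mu_2\xi_2^2)^2\ge\xi_1^2(\mu_1^2\xi_1^2+\mu_2^2\xi_2^2),$$

we have $\Omega\ge|\xi_1|$. Cauchy–Schwarz gives $\Omega\le\|\xi\|$. These inequalities yield the bounds on $\kappa_J$. The first also yields $\varphi_J(\rho)\ge(2/\pi)\arcsin\rho\ge2\rho/\pi$. The expansion follows from (7), the second inequality, and $\mathbb P(|\gamma|\le u)=\sqrt{2/\pi}\,u+O(u^3)$. ∎

Lemma 2 averages over the data, whereas the algorithm samples repeatedly from one data matrix. The next two lemmas bridge this gap.

**Lemma 3.** *Let $H=[X\ X']$ be a standard Gaussian $r\times(r+2)$ matrix, where $X$ has $s\le r/4$ columns. Let $F$ be a measurable function of $\ker H$ with $|F|\le1$, and put $\psi(X)=\mathbb E[F\mid X]$. There is a function $\tilde\psi$, with Lipschitz constant at most $24/\sqrt r$ in the Frobenius norm, such that*

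$$\|\psi-\tilde\psi\|_p\le e^{-r/(32p)}\qquad(p\ge1).$$

*Proof.* Fix $X$ of full rank and put $S=X^TX$. Let $V$ be a random orthonormal basis of the two-dimensional kernel of $(I-XX^\dagger)X'$. Its law does not depend on $X$, and it is independent of $X^\dagger X'$.

The kernel of $H$ is spanned by the columns of $\begin{bmatrix}u\\V\end{bmatrix}$, where $u=-X^\dagger X'V$. Given $V$, the two columns of $u$ are independent with law $N(0,S^{-1})$. Consequently,

$$\psi(X)=\int f(u)\,(2\pi)^{-s}\det(S)\,e^{-\|Xu\|_F^2/2}\,du$$

for a function $f$ with $|f|\le1$ that does not depend on $X$.

The logarithmic derivative of this density in a direction $E$ is

$$\sum_{l=1}^2\big(\operatorname{tr}N-\gamma_l^TN\gamma_l\big),\qquad N=S^{-1/2}X^TES^{-1/2},\quad \gamma_l=S^{1/2}u_l.$$

It has mean zero and variance at most $4\|N\|_F^2\le4\|E\|_F^2/\sigma_{\min}(X)^2$. Hence $\|\nabla\psi\|_F\le2/\sigma_{\min}(X)$.

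Let $\chi$ be $0$ below $\sqrt r/8$, be $1$ above $\sqrt r/4$, and be linear in between. Put $\tilde\psi(X)=\psi(X)\chi(\sigma_{\min}(X))$. Its Lipschitz constant is at most $(16+8)/\sqrt r$. It differs from $\psi$ by at most one, and by (3) it differs with probability at most $e^{-r/32}$. ∎

Fix $a\ne b$. Call the one or two clusters containing them *special*, and the others *ordinary*. Write

$$F_J=\operatorname{sign}G_J(a,b),\qquad \beta_{ab}=\mathbb E_JF_J.$$

Let $\mathbb E_0$ denote expectation over the Gaussian matrices of the ordinary clusters.

For each $J$, there are vectors $g,g'$ such that $H=[Z\ g\ g']$ is standard Gaussian and $w_a,w_b$ are deterministic linear combinations of its columns. To obtain them, orthonormalize the residual coefficient vectors $(I-O_iO_i^T)\phi$ of $a$ and $b$ within their clusters, and apply the corresponding $\Gamma_i$. If this gives fewer than two vectors, add auxiliary independent Gaussian vectors, which $\mathbb E_0$ also holds fixed.

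The kernel of $H$ determines $Z^{-1}[g\ g']$. By (6), $F_J$ is therefore a function of $\ker H$, and Lemma 3 applies to it.

**Lemma 4.** *With high probability, $\max_{a\ne b}|\beta_{ab}-\mathbb E_0\beta_{ab}|\le r^{-1/4}$. If $M\ge r\log^3r$, the bound improves to $O(r^{-1/2})$.*

*Proof.* Take positive integers $p,L=O(\log r)$ with $p$ even and $pLr/M\to0$. We claim that

$$\|\beta_{ab}-\mathbb E_0\beta_{ab}\|_p=O\Big(\sqrt{\frac p{Lr}}\Big). \tag{8}$$

We first group samples into disjoint blocks, as in Hoeffding's treatment of U-statistics [12]. Take $L$ independent samples. Relocate the ordinary clusters met by each of them to distinct ordinary clusters, using one uniformly random injection for all the samples. Call the resulting tuple $\mathbf J=(J^1,\dots,J^L)$ a *packet*. Each $J^t$ has the law of $J$, and no two meet the same ordinary cluster. Put

$$\bar F(\mathbf J)=\frac1L\sum_{t=1}^L\big(F_{J^t}-\mathbb E_0F_{J^t}\big).$$

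For independent packets $\mathbf J_1,\dots,\mathbf J_p$,

$$\mathbb E(\beta_{ab}-\mathbb E_0\beta_{ab})^p=\mathbb E_{\mathbf J_1,\dots,\mathbf J_p}\,\mathbb E\prod_{l=1}^p\bar F(\mathbf J_l). \tag{9}$$

Call an ordinary cluster *shared* if at least two packets meet it. The ordinary clusters met by one sample form a set of size at most $r$, which is uniformly distributed given its size. The other packets meet at most $pLr$ clusters. The probability that some sample meets at least $r/(5d)$ shared clusters is thus at most

$$pL\,2^r\Big(\frac{pLr}{M-2}\Big)^{r/(5d)}\le e^{-r}$$

for large $r$. Such tuples of packets contribute at most $2^pe^{-r}$ to (9).

Fix any other tuple. Condition on the shared clusters, the special clusters, and the auxiliary vectors. The $p$ factors in (9) become independent. For each sample, we have fixed at most $r/5+2d+2\le r/4$ columns of its matrix $H$, and the other columns are independent of the conditioning. The conditional mean of one factor is therefore

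$$\psi-\mathbb E_0\psi,\qquad \psi=\frac1L\sum_t\psi_t,$$

with each $\psi_t$ as in Lemma 3.

Once the special clusters and auxiliary vectors are fixed, the functions $\tilde\psi_t$ depend on disjoint sets of independent Gaussian variables. Their average has Lipschitz constant at most $24/\sqrt{Lr}$. By (2),

$$\|\psi-\mathbb E_0\psi\|_p\le O\big(\sqrt{p/(Lr)}\big)+2e^{-r/(32p)}=O\big(\sqrt{p/(Lr)}\big).$$

Hölder's inequality in (9) now proves (8).

By Markov's inequality and a union bound, all the deviations are $O(n^{3/p}\sqrt{p/(Lr)})$ with probability at least $1-1/n$. For the first assertion take $L=1$ and $p=16K$. For the second take $p=L=2\lceil\log r\rceil$. ∎

The next fact is a version of the coherence asymptotics of Cai and Jiang [6].

**Lemma 5.** *With high probability, the maximum of $|\rho_{ab}|$ over pairs from different clusters is $(2+o(1))\sqrt{(\log M)/r}$.*

*Proof.* The inner product of two independent uniform unit vectors has density proportional to $(1-t^2)^{(r-3)/2}$. For $t$ of order $\tau$, its modulus exceeds $t$ with probability $\exp(-(1+o(1))rt^2/2)$.

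Choose uniformly random orthonormal bases $B_i$ of the $S_i$. Correlations between $S_i$ and $S_j$ are at most $\|B_i^TB_j\|$. This norm is at most $(1-2\eta)^{-1}\max|\langle B_ix,B_jy\rangle|$, where $x,y$ range over a fixed $\eta$-net of the unit sphere of $\mathbb R^d$. A union bound, followed by $\eta\to0$, gives the upper estimate.

For the lower estimate, take one normalized point from each cluster. By rotation invariance, their $\binom M2$ inner products are pairwise independent. The number exceeding $(2-\eta)\sqrt{(\log M)/r}$ in modulus has mean tending to infinity and variance at most its mean. Chebyshev's inequality completes the proof. ∎

The last lemma converts inner products into CUR decompositions. The selected columns must belong to the data, so they too must be separated from all other clusters.

**Lemma 6.** *Let $k=2h-1\ge5$. Suppose $N$ nonzero vectors in $\mathbb R^s$ are such that every two are orthogonal for at least $h$ of the positive definite matrices $A_1,\dots,A_k$. Then $N_d(d(k-1)^2s,k)\ge N$. The same holds if absolute values are taken before the median.*

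*Proof.* Choose an $A_i$-orthonormal basis $b_{i,1},\dots,b_{i,s}$ for each $i$. For each pair $(i,c)$, enlarge the space by $k-2$ new basis vectors. Add one more vector so that these $k-1$ vectors, labeled $u_{i,c,l}$ for $l\in[k]\setminus\{i\}$, satisfy

$$\sum_{l\ne i}u_{i,c,l}=b_{i,c}. \tag{10}$$

The enlarged space has dimension $s+ks(k-2)=(k-1)^2s$. Let $\mathcal X$ consist of the given vectors and all the $u_{i,c,l}$.

The set $\mathcal B_j=\{u_{i,c,l}:l\ne j\}$ has $(k-1)^2s$ elements. By (10) with $i=j$, its span contains $\mathbb R^s$. The other instances of (10) then give the omitted vectors. So $\mathcal B_j$ is a basis. Let $\langle\cdot,\cdot\rangle_j$ be the inner product for which it is orthonormal.

A vector $v\in\mathbb R^s$ has the expansion

$$v=\sum_c(v^TA_jb_{j,c})\sum_{l\ne j}u_{j,c,l}.$$

It follows that:

- $\langle v,v'\rangle_j=(k-1)v^TA_jv'$ for $v,v'\in\mathbb R^s$;
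- $\langle v,u_{i,c,l}\rangle_j=0$ unless $j\in\{i,l\}$;
- distinct vectors $u_{i,c,l}$ and $u_{i',c',l'}$ are orthogonal unless $j\in\{l,l'\}$.

Since $k-2\ge h$, every two members of $\mathcal X$ are orthogonal for at least $h$ indices $j$.

Choose a generic set $\Phi\subset\mathbb R^d$ containing the standard basis. Take as data all $x\otimes\phi$ with $x\in\mathcal X$ and $\phi\in\Phi$, with one cluster for each $x$. The $j$th decomposition uses all rows and the columns $\mathcal B_j\otimes\{e_1,\dots,e_d\}$. Its matrix (1) has entries

$$\langle x,x'\rangle_j\,\langle\phi,\phi'\rangle.$$

If $x\ne x'$, a majority of these $k$ numbers vanish, so both versions of the median are zero. If $x=x'$, all of them have the sign of $\langle\phi,\phi'\rangle$. Each member of $\Phi$ outside the standard basis has all coordinates nonzero, so every cluster is connected. ∎

### B. Proof of Theorem 2

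Let $\hat\beta_{ab}$ be the average of the $k$ sampled signs, and $\hat z_{ab}$ the fraction of them equal to zero. The median vanishes exactly when neither sign has a strict majority. That is,

$$\Xi(a,b)=0\iff|\hat\beta_{ab}|<\hat z_{ab}. \tag{11}$$

Put $z_{ab}=\mathbb P_J(G_J(a,b)=0)$. Conditionally on the data, Hoeffding's inequality shows that with high probability, for all pairs,

$$|\hat\beta_{ab}-\beta_{ab}|+|\hat z_{ab}-z_{ab}|=O\big(\sqrt{(\log n)/k}\big)=o(\tau). \tag{12}$$

Let $a,b$ lie in different clusters. Then $z_{ab}=q$ by Lemma 1, and we may assume $|\rho_{ab}|=O(\tau)$ by Lemma 5. We split $\mathbb E_0\beta_{ab}=\mathbb E_J\mathbb E_0F_J$ according to whether $J$ meets a special cluster. This has probability at most $2r/M$.

By Lemma 2, the sets that miss both special clusters contribute

$$\kappa\rho_{ab}+O\big(|\rho_{ab}|r/M+|\rho_{ab}|^3\big)=\kappa\rho_{ab}+o(\tau).$$

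For the other sets, note that negating the Gaussian matrix of the cluster of $a$ preserves $CC^T$ and reverses $F_J$. Thus $F_J$ has mean zero over the data. Apply Lemma 3 with $X$ consisting of $g,g'$ and the special columns of $Z$. Together with (2), it gives $\|\mathbb E_0F_J\|_p=O(\tau)$ for $p=2\lceil\log r\rceil$. The total contribution of these sets therefore has $L^p$ norm $O(\tau r/M)$. By Markov's inequality and a union bound, it is $o(\tau)$ for all pairs with high probability. Hence, uniformly,

$$\mathbb E_0\beta_{ab}=\kappa\rho_{ab}+o(\tau). \tag{13}$$

If $M\ge r\log^3r$, assertion 1 follows from Lemma 4 and (11)–(13).

If $M<r\log^3r$, then $\theta\ge(r/(2dM))^d$, so $q$ is at least a constant times $(\log r)^{-6d}$. Lemma 4 and (12)–(13) give $|\hat\beta_{ab}|=O(r^{-1/4})=o(q)$. All entries between different clusters then vanish, and all their correlations are $o(q)$. Assertion 1 holds in this case too.

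Finally, let $a,b$ be neighbors. With high probability, $\max_i\|\Gamma_i^T\Gamma_i/r-I\|=o(1)$, and so $|\rho_{ab}|\ge\delta/2$. The set $J$ misses their cluster with probability at least $1-r/M$. Lemma 2 gives

$$|\mathbb E_0\beta_{ab}|\ge\delta/\pi-o(1),\qquad z_{ab}\le r/M.$$

Lemma 4, (11), and (12) now prove assertion 2. ∎

### C. Proof of Theorem 1

By assertion 2 of Theorem 2, each cluster is connected with high probability. Exactness is then equivalent to the vanishing of all entries between different clusters.

By Lemma 5, the largest value of $\kappa|\rho_{ab}|$ over such pairs is $(2+o(1))\kappa\sqrt{(\log M)/r}$. This is of order $\tau$, and the ratio of $q$ to it is $(1+o(1))\Lambda$. Both conclusions follow from assertion 1 of Theorem 2. ∎

### D. Proof of Theorem 4

The construction combines Tseitin's inconsistent parity constraints [18] with tabulation hashing (see [16]).

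*Configurations.* Consider the complete directed graph on $[k]$, without loops. A *state* $y_i$ of vertex $i$ assigns a bit to every arc entering or leaving $i$. The sum of these bits must be odd if $i=1$ and even otherwise. In a configuration $y=(y_1,\dots,y_k)$ of states, an arc is *broken* if its two ends assign it different bits.

Let $\mathcal P_{ij}$ be the set of configurations in which $(i,j)$ is the only broken arc. Let $\mathcal L_i$ be the set of tuples $(y_l)_{l\ne i}$ in which no arc avoiding $i$ is broken.

Deleting $y_i$ is a bijection $\mathcal P_{ij}\to\mathcal L_i$. Indeed, the missing bits are forced by the requirement that exactly $(i,j)$ be broken. The sum of all bits at all vertices is then odd, so the forced bits have the required parity. Likewise, deleting $y_j$ is a bijection $\mathcal P_{ij}\to\mathcal L_j$. All these sets therefore have the same size $L\le2^{k(k-1)}$. They are nonempty because $\mathcal L_1$ contains the zero tuple.

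*Vectors.* Put $P=t^{h-1}$ and $Q=t^h$. We may assume $t\ge2$, since one vector suffices otherwise. Choose independent uniform elements $T_i(x,y_i)$ of the field $\mathbb F_Q$, for every $i$, every $x\in[P]$, and every state $y_i$.

For each item $a=1,\dots,N$, choose independently and uniformly $x_0^a\in\mathbb F_Q$ and $x_1^a,\dots,x_k^a\in[P]$. For a configuration $y$, and for $\ell=(y_l)_{l\ne i}\in\mathcal L_i$, define

$$f_a(y)=x_0^a+\sum_{l=1}^kT_l(x_l^a,y_l),\qquad g_a(\ell)=\Big(x_i^a,\ x_0^a+\sum_{l\ne i}T_l(x_l^a,y_l)\Big).$$

The vector $v_a$ has one block for each $\ell\in\bigsqcup_i\mathcal L_i$. That block is the standard basis vector of $\mathbb R^{[P]\times\mathbb F_Q}$ indexed by $g_a(\ell)$. The total dimension is $s=kLPQ\le k2^{k^2}t^k$.

*Inner products.* Let $\ell\in\mathcal L_j$ and $i\ne j$, and let $y\in\mathcal P_{ij}$ be the extension of $\ell$. The map

$$(x,\gamma)\longmapsto\gamma+T_j(x,y_j)$$

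is $P$-to-one and sends $g_a(\ell)$ to $f_a(y)$. Let $\Pi_{\ell,i}$ be the zero-one matrix indicating which pairs have the same image under this map. Its norm is $P$.

Define $A_j$ to be block diagonal, with block

$$kP\,I-\sum_{i\ne j}\Pi_{\ell,i}$$

at each $\ell\in\mathcal L_j$, and the identity at all other blocks. Every $A_j$ is positive definite.

Fix $a\ne b$, and let $E=\{i\in[k]:x_i^a=x_i^b\}$. Call $y$ a *collision* if $f_a(y)=f_b(y)$, and let $c_{ij}$ count the collisions in $\mathcal P_{ij}$. If $y$ extends $\ell\in\mathcal L_i$, then $g_a(\ell)=g_b(\ell)$ exactly when $i\in E$ and $y$ is a collision.

For $i\ne j$, the blocks in $\mathcal L_i$ thus contribute $\mathbf 1_{i\in E}\,c_{ij}$ to $v_a^TA_jv_b$. The matrices $\Pi_{\ell,i}$ contribute $-c_{ij}$. Hence, for any $i_0\ne j$,

$$v_a^TA_jv_b=kP\,\mathbf 1_{j\in E}\,c_{i_0j}-\sum_{i\notin E,\ i\ne j}c_{ij}. \tag{14}$$

*Bad pairs.* Call the pair *bad* if (14) is nonzero for at least $h$ indices $j$. Choose $h$ such indices, and suppose $u$ of them lie outside $E$.

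For each of these $u$ indices $j$, equation (14) supplies a collision $y^j\in\mathcal P_{ij}$ with both $i$ and $j$ outside $E$. If $u<h$, it also supplies a collision $y^*$ whose broken arc ends in $E$. The broken arcs of all these configurations are distinct.

Condition on $x_i^a,x_i^b$ for $i\ge1$. Then

$$f_a(y)-f_b(y)=\Delta_0+\sum_{i\notin E}\Delta_i(y_i), \tag{15}$$

where all the $\Delta$'s are independent and uniform in $\mathbb F_Q$. We claim that for any configurations with broken arcs as above, the forms (15) are linearly independent over $\mathbb F_2$.

Suppose a subfamily sums to zero. The coefficient of $\Delta_0$ shows that it has even size. Also, each state of each vertex outside $E$ occurs in it an even number of times. Every arc with both ends outside $E$ is therefore broken an even number of times. This excludes each $y^j$, and even size then excludes $y^*$. The subfamily is empty, which proves the claim.

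Consequently, for fixed choices of indices and configurations, the required event has probability at most $Q^{-h}=t^{-h^2}$ when $u=h$. When $u<h$, it also requires $h-u$ specified indices to lie in $E$. Its probability is then at most

$$P^{-(h-u)}Q^{-u-1}\le P^{-h}Q^{-1}=t^{-h^2}.$$

There are at most $3^k(k^2L)^h\le2^{k^3}$ choices. A pair is thus bad with probability at most $p_0=2^{k^3}t^{-h^2}$.

If $p_0>1$, one vector suffices. Otherwise take $N=\lfloor1/p_0\rfloor$. The expected number of bad pairs is at most $N/2$, so some outcome has at most that many. Deleting one item from each bad pair leaves at least $N/2\ge1/(4p_0)$ vectors. Every remaining pair is orthogonal for at least $k-(h-1)=h$ of the matrices. ∎

### E. Proof of Theorem 3

The upper bound is the tensor argument familiar from absolute bounds for systems of lines [13]. Choose one column $x_a$ from each cluster. Put $A_j=(C_jC_j^T)^\dagger$, which is positive definite on the column space of $\mathbf W$.

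If the median is exact, then for each $a\ne b$ some $x_a^TA_jx_b$ vanishes. The nonzero tensors $x_a^{\otimes k}$ are therefore orthogonal for $A_1\otimes\cdots\otimes A_k$, and hence linearly independent. They lie in a space of symmetric tensors of dimension at most $\binom{r+k-1}{k}$.

If absolute values are taken first, at least $h$ of the $k$ entries vanish. In particular, one of the first $h$ does, and the same argument applies to $h$th tensor powers.

For the lower bound, note that $(2k+1)h^2\le k^3$ for $k\ge5$. If $r/d<2^{2k^2}$, the asserted bound is less than one. Otherwise, let $t$ be the largest power of two not exceeding $2^{-2k}(r/d)^{1/k}$. Theorem 4 and Lemma 6 give data of rank at most

$$dk^32^{k^2}t^k\le d\,2^{2k^2}t^k\le r.$$

The number of subspaces is at least

$$2^{-k^3-2}t^{h^2}\ge2^{-k^3-2-(2k+1)h^2}(r/d)^{h^2/k}\ge2^{-3k^3}(r/d)^{(k+1)^2/(4k)}.\qquad∎$$

### F. Proofs of Corollaries

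*Corollary 1.* Here $\theta=r/M$. Each $D_J$ is scalar, so $\Omega=\|\xi\|$ and $\kappa=1$. Thus $\Lambda^2=r^5/(4M^4\log M)$. This is decreasing in $M$, and tends to $c^{-4}$ when $M=cM_*$. ∎

*Corollary 2.* Up to constants depending on $d$ and $K$, we have $\theta\asymp r/(M\nu)+(r/M)^d$ and $\Lambda\asymp\theta^2\sqrt{r/\log r}$. Compare each of the two terms with $((\log r)/r)^{1/4}$. ∎

*Corollary 3.* Put $x=\log_2(r/d)$ and choose an odd $k=\sqrt x/6+O(1)$. Theorem 3 gives

$$\log_2N_d(r,k)\ge kx/4-3k^3=(1/36+o(1))x^{3/2}.\qquad∎$$

## VII. Concluding Remarks

Independence is necessary for a single CUR similarity matrix to be exact, and for any mean of them. The median in [1] passes this limit with ordinary uniform sampling, and passes it by a superpolynomial factor when the data and decompositions are chosen for the purpose.

**Future Directions**

- Theorem 3 places the exponent between $(k+1)^2/(4k)$ and $k$, but does not determine it. Its lower bound uses specially constructed data. The growth of $\sup_kN_d(r,k)$ is also open.
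- Theorems 1 and 2 concern noise-free data and exactly $r$ sampled columns. The best experimental results in [1] and [4] use all columns and sample rows. Without noise, that choice always returns the shape interaction matrix. It remains to determine how the thresholding effect changes as columns are added, and how much of it survives noise.
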